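# One Mean, All Lines: A Short Proof of the Coreset Theorem for Constrained Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman and Tassa (KDD 2015) reduce an $n\times d$ matrix to a weighted sample of $O(\varepsilon^{-3}\log^2(1/\varepsilon)\log(1/\delta))$ rows that suffices for rank-one approximation under any cone constraint. We give a short, elementary proof of their theorem. By the Pythagorean theorem, the cost of every line is a linear function of the mean of one bounded random vector, so it is enough to estimate that mean. The proof applies to the original sampling distribution, needs only $O(\varepsilon^{-2}\log(1/\delta))$ rows, and covers all lines. We also derive their linear time approximation scheme, without the rotation step.

A Gaussian average extends the argument to $k$-dimensional subspaces and to every power $z\ge1$ of the distance. It shows that one round of sensitivity sampling gives a coreset of size $(2k)^{O(z)}\varepsilon^{-2}\log(1/\delta)$, with no nets or chaining.

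## 1. INTRODUCTION

Low rank approximations are often required to obey constraints. In Non-negative Matrix Factorization (NMF), for example, the approximating subspace must be spanned by non-negative vectors. Solvers for such problems can be slow, so one would like to run them on a few weighted input rows. Feldman and Tassa [8] bound the number of rows needed independently of both dimensions of the matrix. This paper gives a direct proof of that bound.

### 1.1 Problem Statement

**Cost.** Let $P$ consist of $n$ points in $\mathbb R^d$, not all zero, where $d\ge2$. We identify a set of points with the matrix that has them as rows. Lines and subspaces pass through the origin. For a subspace $S$, put
$$\mathrm{cost}_z(P,S)=\sum_{p\in P}\mathrm{dist}(p,S)^z,\qquad \mathrm{cost}=\mathrm{cost}_2 .$$

**Coreset.** A set $C$ of scaled points of $P$ *preserves* $S$ if
$$|\mathrm{cost}_z(C,S)-\mathrm{cost}_z(P,S)|\le\varepsilon\,\mathrm{cost}_z(P,S).$$
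It is a *strong coreset* if it preserves every subspace of the dimension under consideration.

**Constraints.** Given a closed cone $L\neq\{0\}$, a *line in $L$* is a line spanned by a vector of $L$. We write $\ell_L^*(P)$ for such a line of minimum cost.

**The theorem.** The main result of [8], Theorem 4.1 there, concerns $z=2$ and a specific sample of $O(\varepsilon^{-3}\log^2(1/\varepsilon)\log(1/\delta))$ points. It states that, with probability at least $1-\delta$, the sample preserves $\ell_L^*(P)$ and every line in a finite "centroid set" built from the sample and from $L$.

### 1.2 Related Work

**Weak coresets.** The argument in [8] rotates a line repeatedly towards the optimum and records the possible outcomes in centroid sets. It then bounds their generalized pseudo-dimension and invokes the framework of [7] with the sensitivity bounds of [19].

**Strong coresets for $z=2$.** Strong coresets of size independent of $d$ are known [4, 5, 9]. The simplified treatment of Musco and Musco [14] bounds head, tail and cross terms separately. It starts either from a subspace embedding, two approximate matrix products and a norm estimate, or from a regularized spectral approximation and a norm estimate. Woodruff and Yasuda [20] give another simplified proof of the result of [5].

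The closest work to our Section 4 is that of Feldman, Volkov and Rus [9]. Our rescaling of the points is theirs, as is the reduction to a sum of outer products. They also analyze that reduction term by term. Viewing a query as a low rank perturbation of the optimum is an idea used in [20], and Lemma 3.1 below is an elementary instance of it. Linearization by outer products also underlies the additive error bounds for PCA in [16].

**Strong coresets for $z\ne2$.** Huang and Vishnoi [10] combine weak coresets with the representative subspaces of Sohler and Woodruff [17]. Woodruff and Yasuda [20] use recursive sampling and chaining. Lin, Mirrokni and Woodruff [12] obtain size $\tilde O_z(k^{\max\{1,z/2\}}\varepsilon^{-2})$, using Lewis weights and entropy estimates for $z<2$ and a refinement of [20] for $z>2$. Additive bounds were proved by chaining in [3].

Two ingredients of our Section 5 are borrowed. Euclidean norms are replaced by averages of linear forms in [17, 20], and Auerbach bases are used for sampling in [6, 19].

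**Constrained optimization.** Enumerating a net and solving an easier constrained problem at each net point is the method of [1, 2]. We use it in Section 3.3.

### 1.3 Our results

**The coreset theorem.** Theorem 4.1 implies all three claims of [8, Theorem 4.1], for the same sampling distribution. Its proof consists of one identity (Lemma 3.1), two norm bounds and one probabilistic event (Lemma 2.1). It needs no cross-term estimate, subspace embedding or matrix Chernoff bound, and it cites no result on sampling.

**Constrained factorization.** Theorems 4.2 and 4.3 recover the two algorithmic consequences drawn in [8].

**General $k$ and $z$.** Theorem 5.1 proves the dimension independence that [8] asserts in this setting. Its dependence on $k$ is worse than in [12, 20], but it has no $\log(1/\varepsilon)$ factor and one short proof handles every $z\ge1$.

The introduction of [8] also announces a size of $k^{O(z)}\varepsilon^{-1}\log(1/\varepsilon)$. No theorem there gives this bound, even for $k=1$ and $z=2$, and we do not claim it.

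### 1.4 Overview and organization

Section 2 reduces coreset construction to estimating a mean. Section 3 contains the geometry of lines. Section 4 proves the main theorem, for which only Lemmas 2.1 and 3.1 and inequality (2) are needed. Section 5 treats general $k$ and $z$, and Section 6 concludes.

## 2. CORESETS

### 2.1 Importance sampling

Let $\Pr(\cdot)$ be a positive probability distribution on $P$. Draw $q_1,\dots,q_t$ independently from it, and let $C$ consist of the points $(t\Pr(q_i))^{-1/z}q_i$. Then
$$\mathrm{cost}_z(C,S)=\frac1t\sum_{i=1}^t\frac{\mathrm{dist}(q_i,S)^z}{\Pr(q_i)}.\tag{1}$$
Replacing $j$ copies of a point by one copy multiplied by $j^{1/z}$ does not change this sum.

### 2.2 Estimating a mean

The following bound is standard; see [15] for sharper constants. We include a proof.

**LEMMA 2.1.** *Let $X_1,\dots,X_t$ be independent copies of a random vector $X$ in a Euclidean space, with $\|X\|\le B$. For an integer $1\le m\le t$, with probability at least $1-e^{-m}$,*
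$$\Big\|\frac1t\sum_iX_i-\mathbb EX\Big\|\le 2eB\sqrt{m/t}.$$

*Proof.* Put $Y_i=X_i-\mathbb EX$, so that $\|Y_i\|\le2B$. Expand
$$\mathbb E\Big\|\sum_iY_i\Big\|^{2m}=\sum_{i_1,\dots,i_{2m}}\mathbb E\big[\langle Y_{i_1},Y_{i_2}\rangle\cdots\langle Y_{i_{2m-1}},Y_{i_{2m}}\rangle\big].$$
A term vanishes if some index occurs in it exactly once. Every other term has at most $m$ distinct indices, so there are at most $\binom tm m^{2m}\le(etm)^m$ such terms. Each is at most $(2B)^{2m}$. By Markov's inequality, $\|\sum_iY_i\|$ exceeds $2eB\sqrt{tm}$ with probability at most $e^{-m}$. □

### 2.3 Our approach: one mean for all lines

We look for vectors $\varphi(p)$ and $\psi(\ell)$ such that
$$\mathrm{dist}(p,\ell)^2=\langle\varphi(p),\psi(\ell)\rangle,\qquad\|\varphi(p)\|=O(\Pr(p)),\qquad\|\psi(\ell)\|=O(\mathrm{cost}(P,\ell)).$$
Lemma 2.1 then shows that the sample estimates $\sum_p\varphi(p)$ well. The Cauchy–Schwarz inequality turns this into a relative error bound for all lines at once. The lines never have to be counted, so there is no need to restrict them to a centroid set.

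## 3. CONSTRAINED OPTIMIZATION

### 3.1 Comparing two lines

If $y\perp\ell$, then $|\langle p,y\rangle|\le\|y\|\,\mathrm{dist}(p,\ell)$ for every point $p$. Hence, for any point set $P$,
$$\|Py\|^2\le\|y\|^2\,\mathrm{cost}(P,\ell)\qquad\text{whenever }y\perp\ell.\tag{2}$$

**LEMMA 3.1.** *For any two lines $\ell,\ell^*$ there are unit vectors $y\perp\ell$ and $v\perp\ell^*$ such that, for all $p\in\mathbb R^d$,*
$$\mathrm{dist}(p,\ell)^2=\mathrm{dist}(p,\ell^*)^2+\langle p,y\rangle^2-\langle p,v\rangle^2 .$$

*Proof.* Take a plane $E$ that contains both lines, and let $y$ and $v$ be their unit normals within $E$. By the Pythagorean theorem, $\mathrm{dist}(p,\ell)^2-\langle p,y\rangle^2$ and $\mathrm{dist}(p,\ell^*)^2-\langle p,v\rangle^2$ both equal $\mathrm{dist}(p,E)^2$. □

### 3.2 Projection onto the cone

For $b\in\mathbb R^d$, let $\eta(b)$ be a unit vector $x\in L$ that maximizes $|\langle b,x\rangle|$. It spans a line in $L$ of smallest angle to $\mathrm{Sp}(b)$. This is the map used in [8, Section 3.1], and as there we assume that it takes $O(d)$ time to compute. For the non-negative orthant and $b\neq0$, one normalizes the longer of the positive parts of $b$ and $-b$.

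### 3.3 Approximating the optimal line of a small set

---
**Algorithm 1** SEARCH$(C,L,\varepsilon)$

**Input:** A set $C$ of $s$ points in $\mathbb R^d$, a cone $L$, and $\varepsilon\in(0,\frac12)$.
**Output:** A line in $L$.

1. Compute an orthonormal basis of $W=\mathrm{Sp}(C)$.
2. Let $G$ be the set of points of $W$ whose coordinates in this basis lie in $[-1,1]$ and are integer multiples of $\frac12\sqrt{\varepsilon/s}$.
3. For every $y\in G$, set $x_y:=\eta(C^TCy)$.
4. Return the line $\mathrm{Sp}(x_y)$ of smallest cost on $C$.
---

**THEOREM 3.2.** *Algorithm 1 runs in time $d\cdot2^{O(s\log(s/\varepsilon))}$ and returns a line $\ell$ in $L$ with $\mathrm{cost}(C,\ell)\le(1+\varepsilon)\,\mathrm{cost}(C,\ell_L^*(C))$.*

*Proof.* The grid has at most $(1+4\sqrt{s/\varepsilon})^s$ points, and each takes $O(sd)$ time. This gives the running time.

Let $x\in L$ be a unit vector that spans $\ell_L^*(C)$, and put $\mathrm{opt}=\mathrm{cost}(C,\mathrm{Sp}(x))$. Project $x$ onto $W$ and round its coordinates towards zero. This gives a point $y\in G$, with a rounding error $f$ of norm at most $\sqrt\varepsilon/2$. Since $C$ vanishes on $W^\perp$, we have $Cy=C(x+f)$.

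Write $x+f=\lambda(x+h)$ with $h\perp x$. Then $\lambda\ge\frac12$ and $\|h\|\le\sqrt\varepsilon$. The point $Cx+Ch$ lies in $\mathrm{Sp}(Cy)$, so by (2),
$$\mathrm{dist}(Cx,\mathrm{Sp}(Cy))^2\le\|Ch\|^2\le\varepsilon\cdot\mathrm{opt}.$$
Let $w=Cy/\|Cy\|$, or $w=0$ if $Cy=0$. By the definition of $\eta$ and the Pythagorean theorem,
$$\|Cx_y\|^2\ge\langle w,Cx_y\rangle^2\ge\langle w,Cx\rangle^2\ge\|Cx\|^2-\varepsilon\cdot\mathrm{opt}.$$
The claim follows because $\mathrm{cost}(C,\mathrm{Sp}(x'))=\|C\|_F^2-\|Cx'\|^2$ for every unit vector $x'$. □

## 4. CORESET CONSTRUCTION

Algorithm 2 is the construction of [8, Algorithm 3], with the number of draws as a parameter. We correct one misprint: the weight $n/(t\Pr(p))$ printed there would multiply every expected cost by $n$, and should be $1/(t\Pr(p))$. Throughout, $0/0$ is read as $0$. In size bounds, $\log(1/\delta)$ is rounded up so that it does not vanish as $\delta\to1$.

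---
**Algorithm 2** CORESET$(P,t)$

**Input:** A set $P$ of $n$ points in $\mathbb R^d$ and an integer $t\ge1$.
**Output:** A set $C$ of scaled points of $P$.

1. Compute by SVD a line $\ell^*=\mathrm{Sp}(u)$, $\|u\|=1$, of minimum cost among all lines.
2. Write each $p\in P$ as $p=a_pu+r_p$ with $r_p\perp u$.
3. Set $\mu:=\frac1n\sum_pa_p$, $\;V:=\sum_p(a_p-\mu)^2$ and $R:=\sum_p\|r_p\|^2$.
4. Set $\displaystyle\tilde m_p:=\frac{2\|r_p\|^2}{R}+\frac{4(a_p-\mu)^2}{V}+\frac{16}n$ and $\Pr(p):=\tilde m_p/\sum_q\tilde m_q$.
5. Draw $q_1,\dots,q_t$ independently from $\Pr(\cdot)$.
6. Return the points $q_i/\sqrt{t\Pr(q_i)}$, merging copies as in Section 2.1.
---

**THEOREM 4.1.** *Let $\varepsilon\in(0,\frac12)$, $\delta\in(0,1)$ and $t\ge(480/\varepsilon)^2\lceil\ln(1/\delta)\rceil$. Let $C$ be the output of* CORESET$(P,t)$. *Then:*

*(i) With probability at least $1-\delta$, every line $\ell$ in $\mathbb R^d$ satisfies*
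$$(1-\varepsilon)\,\mathrm{cost}(P,\ell)\le\mathrm{cost}(C,\ell)\le(1+\varepsilon)\,\mathrm{cost}(P,\ell).$$

*(ii) $|C|\le t$, which is $O(\varepsilon^{-2}\log(1/\delta))$ for the smallest admissible $t$.*

*(iii) The running time is $O(nd^2+t\log n)$.*

The value $t=c_0\varepsilon^{-3}\log^2(1/\varepsilon)\log(1/\delta)$ used in [8] is admissible for a large constant $c_0$. Claim (i) covers $\ell_L^*(P)$ and the centroid sets of all cones $L$ simultaneously. Thus Theorem 4.1 contains [8, Theorem 4.1].

*Proof of (i).* Put $A=\sum_pa_p^2$. Let $D$ be the symmetric matrix that multiplies $u$ by $\sqrt A$ and vectors orthogonal to $u$ by $\sqrt R$. Then $p=D\hat p$, where $\hat p=a_pu/\sqrt A+r_p/\sqrt R$.

Given a line $\ell$, take $y$ and $v$ from Lemma 3.1. In the Euclidean space $\mathbb R\times\mathbb R^{d\times d}$, define
$$\varphi(p)=\big(\|r_p\|^2/R,\ \hat p\hat p^T\big),\qquad\psi(\ell)=\big(R,\ (Dy)(Dy)^T-(Dv)(Dv)^T\big).$$
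Lemma 3.1 says exactly that
$$\mathrm{dist}(p,\ell)^2=\langle\varphi(p),\psi(\ell)\rangle.\tag{3}$$

We first bound $\varphi$. We have $a_p^2\le2(a_p-\mu)^2+2\mu^2$ and $A=V+n\mu^2$, and also $\sum_q\tilde m_q\le22$. Hence
$$\|\varphi(p)\|\le\frac{2\|r_p\|^2}R+\frac{a_p^2}A\le\tilde m_p\le22\Pr(p).\tag{4}$$

Next we bound $\psi$. Since $u$ is an eigenvector of the positive semidefinite matrix $P^TP$, with eigenvalue $A$, we have $A\langle u,y\rangle^2\le\|Py\|^2$. By (2), it follows that $\|Dy\|^2\le\mathrm{cost}(P,\ell)+R$. Moreover, $\|Dv\|^2=R$, and $R=\mathrm{cost}(P,\ell^*)\le\mathrm{cost}(P,\ell)$. Hence
$$\|\psi(\ell)\|\le R+\|Dy\|^2+\|Dv\|^2\le4\,\mathrm{cost}(P,\ell).\tag{5}$$

The vectors $X_i=\varphi(q_i)/\Pr(q_i)$ have mean $\sum_p\varphi(p)$, and norm at most $22$ by (4). Apply Lemma 2.1 with $m=\lceil\ln(1/\delta)\rceil$. With probability at least $1-\delta$, the vector $\Delta=\frac1t\sum_iX_i-\sum_p\varphi(p)$ has norm at most $44e\,\varepsilon/480\le\varepsilon/4$. This event does not depend on $\ell$. When it occurs, (1), (3) and (5) give, for every line,
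$$|\mathrm{cost}(C,\ell)-\mathrm{cost}(P,\ell)|=|\langle\Delta,\psi(\ell)\rangle|\le\varepsilon\,\mathrm{cost}(P,\ell).\qquad\square$$

*Proof of (ii) and (iii).* There are $t$ draws. The SVD takes $O(nd^2)$ time. The probabilities, their prefix sums and the at most $n$ output points take $O(nd)$ time. Each draw is one binary search in the prefix sums. □

Combining the two algorithms gives the linear time approximation scheme.

**THEOREM 4.2.** *With probability at least $9/10$, a line $\ell$ in $L$ with $\mathrm{cost}(P,\ell)\le(1+\varepsilon)\,\mathrm{cost}(P,\ell_L^*(P))$ can be computed in time $O(nd^2)+O(d\cdot2^{1/\varepsilon^{O(1)}})$.*

Any other solver may replace Algorithm 1, and its output needs no post-processing.

**THEOREM 4.3.** *Construct $C$ as in Theorem 4.1, with error $\varepsilon/5$. With probability at least $1-\delta$, the following holds for all cones $L$. Every line $\ell$ in $L$ with $\mathrm{cost}(C,\ell)\le(1+\varepsilon/5)\,\mathrm{cost}(C,\ell_L^*(C))$ satisfies $\mathrm{cost}(P,\ell)\le(1+\varepsilon)\,\mathrm{cost}(P,\ell_L^*(P))$.*

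*Proof of Theorems 4.2 and 4.3.* Apply Theorem 4.1(i) to $\ell$ and to $\ell_L^*(P)$:
$$\mathrm{cost}(P,\ell)\le\frac{1+\varepsilon/5}{1-\varepsilon/5}\,\mathrm{cost}(C,\ell_L^*(P))\le\frac{(1+\varepsilon/5)^2}{1-\varepsilon/5}\,\mathrm{cost}(P,\ell_L^*(P)).$$
The last fraction is at most $1+\varepsilon$, which proves Theorem 4.3. For Theorem 4.2, take $\delta=1/10$, so that $|C|=O(\varepsilon^{-2})$, and apply Theorem 3.2 to SEARCH$(C,L,\varepsilon/5)$. □

## 5. GENERAL SUBSPACES AND POWERS

Fix an integer $k\ge1$ and a real $z\ge1$, and discard the zero points of $P$. A *query* is a subspace of dimension at most $k$. The *sensitivity* of $p\in P$ is
$$\sigma(p)=\sup_S\frac{\mathrm{dist}(p,S)^z}{\mathrm{cost}_z(P,S)},$$
where $S$ ranges over the queries of positive cost. Queries of zero cost are preserved by every sample.

**THEOREM 5.1.** *There is an absolute constant $c_1$ for which the following hold.*

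*(i) $\sum_p\sigma(p)\le(3k+1)^z$.*

*(ii) Suppose that $\sigma(p)\le T\Pr(p)$ for all $p\in P$. Sample $C$ as in Section 2.1, with*
$$t\ge\frac{T^2}{\varepsilon^2}\Big((c_1k)^{2z}+2\ln\frac1\delta\Big).$$
*Then, with probability at least $1-\delta$, the set $C$ preserves every query.*

Sampling in proportion to $\sigma$ therefore gives a strong coreset of size $(2k)^{O(z)}\varepsilon^{-2}\log(1/\delta)$. Claim (ii) applies to any upper bounds on the sensitivities. We do not address the time needed to compute such bounds.

### 5.1 Rescaling the points

Write $c(S)=\mathrm{cost}_z(P,S)^{1/z}$. Let $S^*$ be an optimal query and put $\rho=c(S^*)$. If $\rho=0$, choose $S^*=\mathrm{Sp}(P)$. Let $\Pi_S$ be the orthogonal projection onto $S$, and put $Q_S=I-\Pi_S$ and $r_p=Q_{S^*}p$.

On $S^*$, consider the norm $N(y)=\|Py\|_z+\rho\|y\|$. Choose a basis $(y_j)$ of $S^*$ that has maximum absolute determinant subject to $N(y_j)\le1$ (an Auerbach basis). Let $(u_j)$ be its dual basis in $S^*$. By Cramer's rule and maximality, $|\langle u_j,y\rangle|\le N(y)$ for all $y\in S^*$. We have
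$$p=\sum_j\langle p,y_j\rangle u_j+r_p,\tag{6}$$
and we define $\hat p=\big((\langle p,y_j\rangle)_j,\ r_p/\rho\big)$.

**LEMMA 5.2.** *Every $p\in P$ satisfies $\|\hat p\|^2\le(k+1)\,\sigma(p)^{2/z}$. Every query $S$ satisfies $\|Q_Su_j\|\le3c(S)$ for all $j$.*

*Proof.* The query $S^*$ gives $\|r_p\|/\rho\le\sigma(p)^{1/z}$. For the query $S_j=S^*\cap y_j^\perp$ and every $q\in P$,
$$|\langle q,y_j\rangle|\le\|y_j\|\,\mathrm{dist}(q,S_j)\le|\langle q,y_j\rangle|+\|y_j\|\,\|r_q\|.$$
The right inequality gives $\|y_j\|\,c(S_j)\le N(y_j)\le1$. The left one then gives $|\langle p,y_j\rangle|\le\sigma(p)^{1/z}$. This proves the first claim.

For the second, let $x\perp S$ with $\|x\|\le1$, and put $x'=\Pi_{S^*}x$. For every $p\in P$,
$$|\langle p,x'\rangle|=|\langle p-r_p,x\rangle|\le\mathrm{dist}(p,S)+\|r_p\|.$$
Hence $\langle u_j,x\rangle=\langle u_j,x'\rangle\le N(x')\le c(S)+2\rho\le3c(S)$. Now maximize over $x$. □

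*Proof of Theorem 5.1(i).* Apply $Q_S$ to (6), and use Lemma 5.2 and $\rho\le c(S)$. This gives
$$\sigma(p)^{1/z}\le3\sum_j|\langle p,y_j\rangle|+\|r_p\|/\rho .$$
As a function of $p$, each of $\langle p,y_j\rangle$ and $\|r_p\|/\rho$ has $\ell_z$ norm at most $1$. The triangle inequality in $\ell_z$ finishes the proof. □

### 5.2 Powers of linear forms

We use three textbook inequalities. Here $\xi_1,\dots,\xi_t$ are independent uniform signs, and $Y_1,\dots,Y_t$ are independent copies of a random variable $Y$ with finite range.

- **Symmetrization** [18, Lemma 2.3.1]. For a uniformly bounded class of functions $f$,
$$\mathbb E\sup_f\Big|\sum_i\big(f(Y_i)-\mathbb Ef(Y)\big)\Big|^2\le4\,\mathbb E\sup_f\Big|\sum_i\xi_if(Y_i)\Big|^2.$$
- **Contraction** [11, Theorem 4.12]. If $f_i:\mathbb R\to\mathbb R$ is $\lambda_i$-Lipschitz with $f_i(0)=0$, and $U\subset\mathbb R^t$ is bounded, then
$$\mathbb E\sup_{\tau\in U}\Big|\sum_i\xi_if_i(\tau_i)\Big|^2\le4\,\mathbb E\sup_{\tau\in U}\Big|\sum_i\xi_i\lambda_i\tau_i\Big|^2.$$
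- **Bounded differences** [13]. Suppose that a function of $t$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by more than $b\sqrt{t\ln(1/\delta)/2}$ with probability at most $\delta$.

The first two have the following standard consequence, which takes the place of Lemma 2.1.

**LEMMA 5.3.** *Let $Y$ take finitely many values in a Euclidean space, and put*
$$Z=\sup_{\|x\|\le1}\Big|\frac1t\sum_i|\langle Y_i,x\rangle|^z-\mathbb E|\langle Y,x\rangle|^z\Big|.$$
*Then $\mathbb EZ^2\le16z^2\,\mathbb E\|Y\|^{2z}/t$.*

*Proof.* Symmetrize and condition on the $Y_i$. Apply contraction with $\tau_i=\langle Y_i,x\rangle$, $f_i(\tau)=\min\{|\tau|,\|Y_i\|\}^z$ and $\lambda_i=z\|Y_i\|^{z-1}$. The result is
$$t^2\,\mathbb EZ^2\le16\,\mathbb E\Big\|\sum_i\xi_i\lambda_iY_i\Big\|^2=16z^2t\,\mathbb E\|Y\|^{2z}.\qquad\square$$

### 5.3 Averaging over a Gaussian direction

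*Proof of Theorem 5.1(ii).* Let $g\in\mathbb R^d$ have independent, identically distributed centered Gaussian coordinates, scaled so that $\mathbb E|g_1|^z=1$. For every $x$,
$$\mathbb E_g|\langle g,x\rangle|^z=\|x\|^z,\qquad\mathbb E_g|\langle g,x\rangle|^{2z}=\kappa\|x\|^{2z},$$
where $\kappa=\sqrt\pi\,\Gamma(z+\frac12)/\Gamma(\frac{z+1}2)^2$ satisfies $1\le\kappa\le2^{O(z)}$. For a vector $b$ and a matrix $K$, the triangle inequality in $L_z$, applied to the sum of the squared coordinates, gives
$$\mathbb E_g\|(b,K^Tg)\|^{2z}\le\kappa\big(\|b\|^2+\|K\|_F^2\big)^z.\tag{7}$$

For a query $S$, let $K_S$ be the matrix whose columns are the vectors $Q_Su_j$, followed by the columns of $-\rho\Pi_S$. By (6), Lemma 5.2 and $\|\Pi_S\|_F^2\le k$,
$$Q_Sp=r_p+K_S\hat p,\qquad\|K_S\|_F^2\le10k\,c(S)^2 .$$
Define
$$\varphi_g(p)=\big(\langle g,r_p/\rho\rangle,\ \hat p\big),\qquad\psi_g(S)=\big(\rho,\ K_S^Tg\big).$$
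Their inner product is $\langle g,Q_Sp\rangle$, so we obtain the analogue of (3):
$$\mathrm{dist}(p,S)^z=\mathbb E_g|\langle\varphi_g(p),\psi_g(S)\rangle|^z.\tag{8}$$
Inequality (7) and Lemma 5.2 give the analogues of (4) and (5):
$$\mathbb E_g\|\varphi_g(p)\|^{2z}\le\kappa(4k)^z\sigma(p)^2,\qquad\mathbb E_g\|\psi_g(S)\|^{2z}\le\kappa(11k)^z\,\mathrm{cost}_z(P,S)^2.\tag{9}$$

For fixed $g$, let $Z_g$ be the quantity in Lemma 5.3 for the vectors $Y_i=\varphi_g(q_i)/\Pr(q_i)^{1/z}$. By that lemma, (9) and the assumption $\sigma(p)\le T\Pr(p)$,
$$\mathbb E\,\mathbb E_gZ_g^2\le16z^2\kappa(4k)^z\,T^2/t,\tag{10}$$
where the outer expectation is over the sample. By (1), (8), the Cauchy–Schwarz inequality and (9),
$$\begin{aligned}|\mathrm{cost}_z(C,S)-\mathrm{cost}_z(P,S)|&\le\mathbb E_g\big[\|\psi_g(S)\|^zZ_g\big]\\&\le\mathrm{cost}_z(P,S)\sqrt{\kappa(11k)^z\,\mathbb E_gZ_g^2}.\end{aligned}$$

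The square root does not depend on $S$. It therefore bounds the supremum $F$ of the relative errors over all queries of positive cost. By (10) and Jensen's inequality,
$$\mathbb EF\le4z\kappa(7k)^z\,T/\sqrt t\le\varepsilon/2,$$
provided that $c_1$ is large enough.

Finally, each draw contributes a number in $[0,T/t]$ to the ratio $\mathrm{cost}_z(C,S)/\mathrm{cost}_z(P,S)$. Changing one draw thus changes $F$ by at most $T/t$. By bounded differences, with probability at least $1-\delta$,
$$F\le\varepsilon/2+T\sqrt{\ln(1/\delta)/(2t)}\le\varepsilon.\qquad\square$$

## 6. CONCLUSION

The sample of Feldman and Tassa is a coreset because it estimates the mean of one bounded vector, and that mean determines the costs of all lines. The constraints enter only when one optimizes over the sample. For other powers of the distance, a similar argument applies along a Gaussian direction, and the Cauchy–Schwarz inequality separates the query from the sample. We do not know whether an equally short argument can reach the dependence on $k$ obtained in [12, 20].
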